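# A Direct Proof of the Scott–Barton Relaxation Theorem for Control Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— A control system is considered whose right-hand side is continuous, whose controls take values in convex subsets of a compact set, and whose states lie, at each time, in a compact interval inside the domain. Scott and Barton proved that convex and concave relaxations of the state, as a function of the control, are given by the solution of any C-system. This is a continuous auxiliary system, globally Lipschitz in its states, whose right-hand side turns relaxations of the state into relaxations of the velocity. Their proof carries the conclusion along a sequence of Picard iterates and passes to the limit. A shorter proof is given here, with no additional hypothesis and no approximating sequence. The auxiliary solution is compared with a single convex envelope, and Gronwall's inequality shows that the two coincide.**

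## I. INTRODUCTION

This article concerns the control system

$$
\begin{aligned}
\dot{\mathbf x}(t,\mathbf u)&=\mathbf f(t,\mathbf u(t),\mathbf x(t,\mathbf u)),\quad\text{a.e. } t\in[t_0,t_f],\\
\mathbf x(t_0,\mathbf u)&=\mathbf x_0,
\end{aligned}\tag{1}
$$

and the dependence of its state on the control $\mathbf u$. Global optimization of problems with (1) embedded calls for guaranteed lower bounds. Scott and Barton [1] reduced the construction of such bounds to the task of enclosing $\mathbf x(t,\cdot)$ between a convex and a concave function on the infinite-dimensional set of controls. Their main result [1, Theorem 1] states that, under the continuity, enclosure and Lipschitz assumptions recalled in §III, these functions are obtained by solving an auxiliary system called a C-system. A counterpart for finitely many parameters appears in [2].

The proof in [1] approximates the auxiliary solution by Picard iterates, starting from constant bounds. One part of an induction shows that the iterates are convex and concave, using a lemma on integral functionals. A second part shows that they enclose the state. An appendix then proves that the iterates converge from the chosen starting point, and the conclusion follows in the limit. The contraction principle would shorten that appendix, but the rest of the argument would remain. Here, the iterates, the induction and the convergence theorem are all replaced by one differential inequality for the solution itself.

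Other arguments are known under different hypotheses. The theory in [3], on which [4] builds, imposes pointwise differential inequalities on the auxiliary system. Convex dependence on initial data has a very short comparison proof when the right-hand side is convex and quasi-monotone [5, Appendix A]. Example 1 below shows that a C-system need not satisfy either set of hypotheses. We know of no earlier proof for general C-systems other than the one in [1].

The ingredients of the present proof are classical. Proving that a solution is convex by identifying it with its convex envelope is the method of Alvarez, Lasry and Lions [6] for partial differential equations. Estimating the distance to a set by a differential inequality is the standard way to prove flow invariance [7]. Integration of a pointwise convexity inequality is also the idea of [1, Lemma 2]. The contribution here is the choice of a single envelope that measures the failure of convexity and the failure of enclosure together, and the resulting estimate.

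### A. Basic approach

Write $I=[t_0,t_f]$. For each $t\in I$, let $U(t)$ be a compact convex subset of a fixed compact set $\bar U\subset\mathbb R^{n_u}$. The admissible controls form the convex set

$$
\mathcal U\equiv\{\mathbf u\in(L^1(I))^{n_u}:\mathbf u(t)\in U(t)\text{ a.e. in }I\},
$$

which is supposed nonempty. Inequalities, minima, infima and convexity of vector functions are understood componentwise, and $\mathbf 1$ denotes a vector of ones.

After a change of signs, the theorem says that one function $\mathbf y(t,\cdot)$ is convex and lies below another, $\mathbf z(t,\cdot)$. The C-system hypothesis cannot be applied to $\mathbf y$, since it applies only to functions already known to have these two properties. It can always be applied to the convex envelope $\mathbf e$ of $\min(\mathbf y,\mathbf z)$. Substituting $\mathbf e$ for $\mathbf y$ in the right-hand side causes an error of at most a constant times the gap $\mathbf y-\mathbf e$. The gap is then bounded by a multiple of its own integral, so it vanishes. Envelopes are recalled in §II, and the proof is given in §III.

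Gronwall's inequality is used in the following form. If $v:I\to[0,\infty)$ is bounded and measurable, $\alpha,\beta\ge0$, and

$$
v(t)\le \alpha+\beta\int_{t_0}^t v(s)\,ds,\quad\forall t\in I,
$$

then $v(t)\le \alpha\exp(\beta(t-t_0))$ on $I$. Indeed, the right-hand side of the display, multiplied by $\exp(-\beta(t-t_0))$, is nonincreasing.

## II. CONVEX ENVELOPES

*Definition 1:* A *convex relaxation* of $\mathbf h$ on a convex set is a convex function that is nowhere greater than $\mathbf h$. A *concave relaxation* is a concave function that is nowhere less than $\mathbf h$.

*Definition 2:* A *decomposition* of $\mathbf u\in\mathcal U$ is a finite sum $\mathbf u=\sum_i\lambda_i\mathbf u_i$ with $\mathbf u_i\in\mathcal U$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. The *convex envelope* of a bounded function $\mathbf m:\mathcal U\to\mathbb R^n$ is

$$
\mathbf e(\mathbf u)\equiv\inf\sum_i\lambda_i\mathbf m(\mathbf u_i),
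$$

the infimum being over all decompositions of $\mathbf u$.

The next lemma is standard.

*Lemma 1:* The function $\mathbf e$ is a convex relaxation of $\mathbf m$ on $\mathcal U$, and $\mathbf e\ge\inf_{\mathcal U}\mathbf m$.

*Proof:* The lower bound is immediate, and the one-term decomposition gives $\mathbf e\le\mathbf m$. If $\mathbf u=\sum_i\lambda_i\mathbf u_i$ and $\mathbf v=\sum_j\mu_j\mathbf v_j$ are decompositions and $\theta\in(0,1)$, then the weights $\theta\lambda_i$ and $(1-\theta)\mu_j$ decompose $\theta\mathbf u+(1-\theta)\mathbf v$. Hence

$$
\mathbf e(\theta\mathbf u+(1-\theta)\mathbf v)\le\theta\sum_i\lambda_i\mathbf m(\mathbf u_i)+(1-\theta)\sum_j\mu_j\mathbf m(\mathbf v_j).
$$

Taking infima over the two decompositions proves convexity. ■

## III. RELAXING THE STATES OF CONTROL SYSTEMS

Let $D\subset\mathbb R^{n_x}$ be open and let $\mathbf f:I\times\bar U\times D\to\mathbb R^{n_x}$. As in [1], a mapping $\mathbf x:I\times\mathcal U\to D$ is given such that each $\mathbf x(\cdot,\mathbf u)$ is an absolutely continuous solution of (1).

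*Assumption 1:* For each $t\in I$, there is a compact interval $X(t)=[\mathbf x^L(t),\mathbf x^U(t)]\subset D$ that contains $\mathbf x(t,\mathbf u)$ for all $\mathbf u\in\mathcal U$.

*Assumption 2:* The function $\mathbf f$ is continuous.

*Remark 1:* In [1], $\mathbf f$ is also required to be locally Lipschitz in the state, which is not needed here. Assumptions 1 and 2 serve only to ensure that $\mathbf x$ is bounded on $I\times\mathcal U$. The proof in [1] starts from the same fact and takes it as evident. For completeness, it is verified in the Appendix (Lemma 2).

Given $\mathbf f^c,\mathbf f^C:I\times\bar U\times\mathbb R^{n_x}\times\mathbb R^{n_x}\to\mathbb R^{n_x}$, the auxiliary system is

$$
\begin{aligned}
\dot{\mathbf c}(t,\mathbf u)&=\mathbf f^c(t,\mathbf u(t),\mathbf c(t,\mathbf u),\mathbf C(t,\mathbf u)),\quad\text{a.e. }t\in I,\\
\dot{\mathbf C}(t,\mathbf u)&=\mathbf f^C(t,\mathbf u(t),\mathbf c(t,\mathbf u),\mathbf C(t,\mathbf u)),\quad\text{a.e. }t\in I,\\
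\mathbf c(t_0,\mathbf u)&=\mathbf C(t_0,\mathbf u)=\mathbf x_0.
\end{aligned}\tag{2}
$$

*Assumption 3:* The mapping $(\mathbf f^c,\mathbf f^C)$ is continuous. It is Lipschitz in its last two arguments with respect to $\|\cdot\|_1$, with one constant $L$ valid on its whole domain.

*Remark 2:* An ODE whose right-hand side is measurable in time, globally Lipschitz in the state uniformly in time, and integrable at the zero state has exactly one absolutely continuous solution on $I$ for each initial value [8, Appendix C]. Thus (2) defines $\mathbf c$ and $\mathbf C$. This fact concerns one control at a time and plays no further role, since the proof below applies to any solution of (2).

*Definition 3 ([1]):* The system (2) is a *C-system* of (1) on $\mathcal U$ if Assumption 3 holds and every pair $\boldsymbol\psi^c,\boldsymbol\psi^C:I\times\mathcal U\to\mathbb R^{n_x}$ has the following property for a.e. $t\in I$. If $\boldsymbol\psi^c(t,\cdot)$ is a convex relaxation and $\boldsymbol\psi^C(t,\cdot)$ a concave relaxation of $\mathbf x(t,\cdot)$ on $\mathcal U$, then, as functions of $(\mathbf p,\mathbf u)\in U(t)\times\mathcal U$,

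$$
\mathbf f^c(t,\mathbf p,\boldsymbol\psi^c(t,\mathbf u),\boldsymbol\psi^C(t,\mathbf u))
\quad\text{and}\quad
\mathbf f^C(t,\mathbf p,\boldsymbol\psi^c(t,\mathbf u),\boldsymbol\psi^C(t,\mathbf u))
$$

are a convex and a concave relaxation of $\mathbf f(t,\mathbf p,\mathbf x(t,\mathbf u))$.

*Theorem 1 (Scott and Barton [1]):* Let Assumptions 1 and 2 hold, and let (2) be a C-system of (1) on $\mathcal U$. For every $t\in I$, $\mathbf c(t,\cdot)$ is a convex relaxation and $\mathbf C(t,\cdot)$ is a concave relaxation of $\mathbf x(t,\cdot)$ on $\mathcal U$.

*Proof:* Put $\mathbf y\equiv(\mathbf c,-\mathbf C)$, $\mathbf z\equiv(\mathbf x,-\mathbf x)$ and

$$
\mathbf F(t,\mathbf p,(\mathbf a,\mathbf b))\equiv\big(\mathbf f^c(t,\mathbf p,\mathbf a,-\mathbf b),\,-\mathbf f^C(t,\mathbf p,\mathbf a,-\mathbf b)\big).
$$

Then $\dot{\mathbf y}(t,\mathbf u)=\mathbf F(t,\mathbf u(t),\mathbf y(t,\mathbf u))$ a.e., and $\mathbf y$ and $\mathbf z$ have the same initial value $\mathbf y_0$. The claim is that $\mathbf y(t,\cdot)$ is a convex relaxation of $\mathbf z(t,\cdot)$. Both functions are bounded on $I\times\mathcal U$. For $\mathbf z$ this is Lemma 2. For $\mathbf y$ it follows from Gronwall's inequality, because $\|\dot{\mathbf y}\|_1\le\max_{I\times\bar U}\|\mathbf F(\cdot,\cdot,\mathbf 0)\|_1+L\|\mathbf y\|_1$ a.e.

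Let $\mathbf e(t,\cdot)$ be the convex envelope of $\min(\mathbf y(t,\cdot),\mathbf z(t,\cdot))$, and define

$$
\delta(t)\equiv\sup\{\|\mathbf y(s,\mathbf u)-\mathbf e(s,\mathbf u)\|_1:\ s\in[t_0,t],\ \mathbf u\in\mathcal U\}.
$$

The function $\delta$ is bounded by Lemma 1, and it is measurable because it is nondecreasing. Since $\mathbf e(t,\cdot)$ is a convex relaxation of $\mathbf z(t,\cdot)$, it suffices to show that $\delta=0$.

Fix $\mathbf u\in\mathcal U$ and a decomposition $\mathbf u=\sum_i\lambda_i\mathbf u_i$, and apply Definition 3 with $(\boldsymbol\psi^c,-\boldsymbol\psi^C)=\mathbf e$. For a.e. $s\in I$,

$$
\begin{aligned}
\dot{\mathbf y}(s,\mathbf u)-L\delta(s)\mathbf 1
&\le\mathbf F(s,\mathbf u(s),\mathbf e(s,\mathbf u))\\
&\le\sum_i\lambda_i\,\mathbf F(s,\mathbf u_i(s),\mathbf e(s,\mathbf u_i))\\
&\le\sum_i\lambda_i\min\big(\dot{\mathbf y}(s,\mathbf u_i),\dot{\mathbf z}(s,\mathbf u_i)\big)+L\delta(s)\mathbf 1.
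\end{aligned}\tag{3}
$$

The first inequality is the Lipschitz condition, and the second is the convexity in Definition 3. The third holds because $\mathbf F(s,\mathbf u_i(s),\mathbf e(s,\mathbf u_i))$ is at most $\dot{\mathbf z}(s,\mathbf u_i)$ by Definition 3, and at most $\dot{\mathbf y}(s,\mathbf u_i)+L\delta(s)\mathbf 1$ by the Lipschitz condition.

Integrate the first and last members of (3) over $[t_0,t]$ and add $\mathbf y_0$. The integral of a minimum is at most the minimum of the integrals, so

$$
\mathbf y(t,\mathbf u)\le\sum_i\lambda_i\min\big(\mathbf y(t,\mathbf u_i),\mathbf z(t,\mathbf u_i)\big)+2L\Big(\int_{t_0}^t\delta(s)\,ds\Big)\mathbf 1,\quad\forall t\in I.
$$

Taking the infimum over all decompositions of $\mathbf u$, and recalling that $\mathbf e\le\mathbf y$, gives

$$
\mathbf 0\le\mathbf y(t,\mathbf u)-\mathbf e(t,\mathbf u)\le2L\Big(\int_{t_0}^t\delta(s)\,ds\Big)\mathbf 1 .
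$$

There are $2n_x$ components, and the right-hand side is independent of $\mathbf u$ and nondecreasing in $t$. Therefore $\delta(t)\le4n_xL\int_{t_0}^t\delta(s)\,ds$ on $I$, and Gronwall's inequality gives $\delta=0$. ■

*Remark 3:* Definition 3 is used for only one pair of functions. The exceptional null set in (3) may depend on the decomposition, which is harmless because the infimum is taken after integration. The middle members of (3) are never integrated, so no measurability of $\mathbf e$ in $t$ is required.

The following example is not part of the proof. It shows why the pointwise theories mentioned in §I do not contain Theorem 1. Those in [3], [4] require, among other things, that the lower velocity not exceed the true velocity when both auxiliary states equal the true state. The result in [5] requires a convex right-hand side.

*Example 1:* Let $n_x=n_u=1$, $I=[0,2]$, $U(t)=\bar U=[-1,1]$, $D=\mathbb R$, $x_0=0$ and $f(t,p,x)=-p^2$. Then $x(t,u)=-\int_0^tu(s)^2ds\in[-t,0]$. Define

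$$
f^c(t,p,a,b)=-1+2\sin\big(\max(0,a+t/2)\big),\qquad f^C=0,
$$

so that Assumptions 1–3 hold. Each $u\in\mathcal U$ is the midpoint of the admissible controls $u_\pm=u\pm(1-|u|)$, and $u_+^2+u_-^2\ge1$ a.e. Hence every convex relaxation $\psi^c(t,\cdot)$ of $x(t,\cdot)$ satisfies

$$
\psi^c(t,u)\le\tfrac12\big(x(t,u_+)+x(t,u_-)\big)\le-t/2 .
$$

Along any such relaxation $f^c=-1$. Since $-1\le f\le0$, (2) is a C-system. However, $f^c$ is not convex in $a$. Moreover, for $u=0$ the state is $x=0$, and $f^c(t,0,0,0)>0=\dot x(t,0)$ for all $t\in(\pi/3,2]$.

## IV. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

The relaxation theorem of [1] has been proved for every C-system, assuming that $\mathbf f$ is continuous and that the states are enclosed at each time by a compact interval in $D$. The proof uses only the formula for the convex envelope and Gronwall's inequality. Convexity, concavity and both bounds follow together from the single estimate (3), with no approximation of the auxiliary solution.

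### B. Future work

It would be useful to know whether an envelope estimate of this kind can treat C-systems and the pointwise conditions of [3] under one common hypothesis.

## APPENDIX

*Lemma 2:* Under Assumptions 1 and 2, $\mathbf x$ is bounded on $I\times\mathcal U$.

*Proof:* Fix $\tau\in I$. Choose $r>0$ so that the compact set $K$ of points within $\|\cdot\|_1$-distance $r$ of $X(\tau)$ lies in $D$. Let $M>0$ bound $\|\mathbf f\|_1$ on $I\times\bar U\times K$. Every trajectory is in $X(\tau)$ at time $\tau$ and has speed at most $M$ while it is in $K$. It therefore needs time at least $r/M$ to leave $K$, whether forward or backward in time. Thus $\mathbf x(t,\mathbf u)\in K$ for all $\mathbf u\in\mathcal U$ and all $t\in I$ with $|t-\tau|<r/M$. Finitely many such neighborhoods cover $I$. ■
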